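# Distributed Stochastic Bandits with Colluding Machines and Aggregate Feedback: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent operates $N$ identical Bernoulli bandit machines, of which $h$ are honest and $m=N-h$ execute corrupted commands. It knows $h$ and selects at most $h$ machines at a time. When the reward of each machine is visible, the regret over a horizon $n$ is known to follow a square-root law. We consider an agent that sees only the sum of the rewards, and corrupted machines that pool the signals they receive. For fixed arm means with a unique best arm of mean less than one, we prove that the minimax regret is $\Theta\big(h(m^2n^2/N)^{1/3}\big)$ whenever $N^9\le n\le e^{c\,hm/N}$, where $c>0$ is an absolute constant. The bounds match without logarithmic factors and need no honest majority. The algorithm does not know the means and withstands adaptive attacks. At every horizon, the minimax regret equals $\min\{n^{2/3},(n\binom Nh)^{1/2}\}$ up to factors polynomial in $N$. Neither aggregation nor collusion has this effect alone.**

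## I. Introduction

In a stochastic bandit problem, a player repeatedly chooses among arms with unknown mean rewards, and its regret is the reward lost by not always choosing the best arm. For fixed means, the regret can be kept logarithmic in the horizon $n$ [1]. Chang and Bloch [2] showed that this changes when commands may not be executed faithfully. Their agent operates $N$ identical machines, of which $h$ are honest and $m=N-h$ may pull arms other than those commanded. The regret is then of order $\sqrt n$ up to logarithms. The cause is the square-root law of covert communication [3], [4]: a machine can alter about $\sqrt n$ commands before its own rewards give it away.

This reasoning needs a separate record of rewards for each machine. Many distributed systems provide only a total. Sensor signals add up on a multiple-access channel [5], secure aggregation hides individual contributions by design [6], and actuators often drive one common output. An agent may then be certain that it is under attack and still not know which machines to replace.

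We determine the cost of this uncertainty. Suppose that the agent observes only the sum of the rewards, and that the corrupted machines know which of them have been selected. For fixed means and $N^9\le n\le e^{c\,hm/N}$, we show that the minimax regret satisfies

$$R_n^*=\Theta\Big(h\,\big(m^2n^2/N\big)^{1/3}\Big).\tag{1}$$

This is $\Theta((Nmn)^{2/3})$ with an honest majority and $\Theta(hN^{1/3}n^{2/3})$ without one. The range of horizons is nonempty once $\min\{h,m\}$ exceeds a constant multiple of $\log N$.

We also identify which assumptions produce the exponent $2/3$. With $M=\binom Nh$, the following bounds hold at every horizon, up to factors polynomial in $N$.

| The agent observes | A corrupted machine sees | Minimax regret |
|---|---|---|
| every reward | the signals of all machines | $\tilde O(\sqrt n)$ |
| the sum | its own signal | $O(\sqrt n)$ |
| the sum | the signals of the corrupted machines | $\min\{n^{2/3},\sqrt{nM}\}$ |
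| the sum | the signals of all machines | $\min\{n,\sqrt{nM}\}$ |

In the third row, the square-root term takes over only at $n=M^3$. The fourth row shows that the signals of the honest machines must be kept private. Outside the range of (1), we do not determine the polynomial factor in $N$.

**Literature Review.** Corruption of rewards under a budget is studied in [7], [8], and collaboration with dishonest agents in [9]–[11]. In those works, as in [2], every observation has a known source. Observing only a sum is standard in combinatorial bandits, where $\sqrt n$ regret with a polynomial coefficient relies on linearity [12], [13]. Collusion destroys linearity. For general nonlinear rewards, the coefficient is exponential in the size of the selected set [14]. A transition between the exponents $2/3$ and $1/2$ also occurs in submodular bandits [15], under a structural assumption that a coalition need not respect. The exponent $2/3$ itself is the familiar price of costly information [16]. Group testing has been proposed for finding malicious clients under secure aggregation [17]. We are not aware of an earlier minimax analysis of the present problem.

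Our upper bound borrows from collusion-resistant fingerprinting, in particular Tardos codes [18] and their interactive versions [19], [20]. The identity that divides the sum among the machines is a form of Owen's path formula for weighted Shapley values [21], and a closely related identity underlies those codes. Teams are chosen by mirror descent, as in [22], [23]. The sharp rate needs two further ingredients: a sampling law that examines each machine at its own rate, and a penalty that charges the coalition for the noise it injects. The lower bound combines an Assouad-type comparison with the exponential mechanism [24], used as in the monitor argument of [25].

## II. Problem Formulation

**Distributed bandit model with aggregate feedback.** There are $N$ machines, each with arms $0,\dots,K-1$, where $K\ge2$. Arm $k$ yields a Bernoulli reward of mean $\mu_k$ on every machine, and $1>\mu_0>\mu_1\ge\dots\ge\mu_{K-1}$. An unknown set $\mathcal H$ of machines is *honest*. Its size $h$ is known and satisfies $1\le h<N$. The other $m=N-h$ machines form the *coalition* $\mathcal C$. Each round $t\in[1;n]$ proceeds as follows.

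1. The agent selects a set $\mathcal S_t$ of at most $h$ machines, possibly at random, and sends a command to each of them.
2. Selected honest machines pull the commanded arms. The coalition sees $\mathcal S_t\cap\mathcal C$ and the commands sent to these machines, and decides which arms they pull.
3. Given the arms pulled, the rewards are drawn independently. The agent observes only their sum $Y_t$.

The coalition may use shared randomness. It knows $\mathcal H$, the means, the agent's policy, and everything that happened in earlier rounds. It does not see the agent's random choices in the current round, except through step 2.

**Regret.** Following [2], the universal expected regret of a policy $\psi$ is

$$R_n(\psi)\triangleq\sup_{\mathcal H,\ \text{attack}}\Big(nh\mu_0-\sum_{t=1}^n\mathbb E[Y_t]\Big).\tag{2}$$

**Objective.** We seek the order of $R_n^*\triangleq\inf_\psi R_n(\psi)$. Our lower bounds allow $\psi$ to depend on the means. Our upper bounds are achieved by policies that use only $n,N,h,K$.

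**Notation.** We write $\mu=\mu_0$, $\Delta=\mu_0-\mu_1$, $\sigma^2=\mu(1-\mu)$, $M=\binom Nh$, and

$$T\triangleq(m^2n^2/N)^{1/3},\qquad g\triangleq T/n,\qquad\text{so that}\quad g^2T=m^2/N.\tag{3}$$

The rate in (1) is $hT$. Logarithms are natural and $n\ge2$. Constants in Landau notation may depend on $K$ and the means, but not on $n$, $N$ or $h$.

**Remark 1** (Comparison with [2])**.** *The essential changes are that only the sum is observed and that corrupted machines share their signals. Since individual rewards are unavailable, commands are issued by the agent rather than by local policies. The agent may also select fewer than $h$ machines, and (2) charges it for the reward it gives up.*

**Remark 2** (Why not test the machines one at a time)**.** *A coalition notices when only one of its members is selected, and it can behave well in those rounds. Solo tests therefore reveal the best mean, but they cannot be relied on to reveal the coalition. Our tests use sets of all sizes, so that any damage done to the full team has to build up somewhere along the way.*

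## III. Regret Upper Bounds

### A. Square-Root Regret

We first record what standard algorithms achieve.

**Proposition 1.**

*(a) $R_n^*\le2h\sqrt{2nKM}$, even if the coalition sees the signals of all machines.*

*(b) If each corrupted machine sees only its own signal in the current round, then $R_n^*\le2hN\sqrt{3nK\log(K+1)}$.*

*(c) If the agent observes every reward, then $R_n^*\le\sqrt{2nNKh\log(nN)}+NK+1$, even if the coalition sees the signals of all machines.*

*Proof.* We use two pseudo-regret bounds that hold against adaptive adversaries [12, Ch. 5]. With $d$ actions and rewards in $[0,1]$, the value $2\sqrt{2nd}$ is achievable. With $Q$ actions in $\mathbb R^d$ and linear rewards bounded by one in absolute value, the value $2\sqrt{3nd\log Q}$ is achievable.

For (a), apply the first bound to $Y_t/h$. An action is a set of $h$ machines together with one common command.

For (b), condition on the past and on the randomness of the machines in the current round. Each machine–command pair then has a reward that does not depend on the rest of the action. Hence $Y_t$ is linear in the action, and the second bound applies with $d=NK$ and $Q\le(K+1)^N$.

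For (c), let $\lambda=2\log(nN)$. A machine–command pair used $j$ times receives an index equal to its empirical mean plus $\sqrt{\lambda/j}$, or $\infty$ if $j=0$. Select the $h$ machines whose best index is largest, with the corresponding commands. By Hoeffding's inequality, with probability at least $1-1/(nh)$, arm $0$ has index at least $\mu$ on every honest machine at all times. Every pair then has index at least $\mu$ whenever it is used, so a pair used $j$ times earns at least $(j-1)\mu-\sqrt{\lambda j}$. Sum over the pairs and apply the Cauchy–Schwarz inequality. □

### B. Dividing the Sum Among the Machines

**Definition 2** (Thinning)**.** *Fix a team $\mathcal A$ of $h$ machines and rates $\gamma_i\ge1$. Draw $s$ from the density $\pi(s)=g/(2s^{3/2})$ on $[g^2,\infty)$. Given $s$, form $\mathcal S$ by keeping each $i\in\mathcal A$ independently with probability $p_i=e^{-\gamma_i^2s}$. The score of machine $i\in\mathcal A$ is*

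$$b_i\triangleq\gamma_i^2\,\frac{1(i\in\mathcal S)-p_i}{1-p_i}.$$

The next lemma shows that examining machine $i$ costs about $g\gamma_i$ per round, while the second moment of its weighted score is about $1/(g\gamma_i)$. This holds for all machines simultaneously.

**Lemma 3.** *Let $F$ be a real function on the subsets of $\mathcal A$ with $F(\emptyset)=0$. Let $W$ be bounded, nondecreasing and absolutely continuous on $[g^2,\infty)$, with $W(g^2)=0$.*

*(a) $\displaystyle\sum_{i\in\mathcal A}\mathbb E\Big[\frac{b_iW(s)F(\mathcal S)}{\pi(s)}\Big]=\int_{g^2}^\infty W'(s)\,\mathbb E[F(\mathcal S)\mid s]\,ds$.*

*(b) If adding $i$ to a set always increases $F$ by the same amount $a\ge0$, then the $i$th term in (a) lies in $[0,a\sup W]$.*

*(c) $\mathbb P(i\notin\mathcal S)\le2g\gamma_i$, $\ \mathbb E[\,|b_i|\mid s]=2\gamma_i^2e^{-\gamma_i^2s}$, and $\mathbb E[b_i^2/\pi(s)^2]\le4/(g\gamma_i)$.*

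*(d) If $L\ge1$ and $\gamma_i^2s\le L$, then $|b_i|\le L/s$ and $|b_i|/\pi(s)\le2L^{3/2}/(g\gamma_i)$.*

*Proof.* Let $\bar F(s)=\mathbb E[F(\mathcal S)\mid s]$. Since $\sum_ib_i=-\frac{\partial}{\partial s}\log\mathbb P(\mathcal S\mid s)$, the left side of (a) equals $-\int W\bar F'$. Integration by parts gives (a), because $W(g^2)=0$ and $\bar F(\infty)=F(\emptyset)=0$.

In (b), $F(\mathcal S)=F(\mathcal S\setminus\{i\})+a1(i\in\mathcal S)$. Given $s$, the score $b_i$ is centered and independent of $\mathcal S\setminus\{i\}$. Thus $\mathbb E[b_iF(\mathcal S)\mid s]=a\gamma_i^2e^{-\gamma_i^2s}$, whose integral is at most $a$.

For (c), the formula for $\mathbb E[\,|b_i|\mid s]$ is immediate, and $\mathbb E[b_i^2\mid s]=\gamma_i^4/(e^{\gamma_i^2s}-1)$. The substitution $z=\gamma_i^2s$ gives

$$\mathbb P(i\notin\mathcal S)\le\frac{g\gamma_i}2\int_0^\infty\frac{1-e^{-z}}{z^{3/2}}dz,\qquad\mathbb E\Big[\frac{b_i^2}{\pi(s)^2}\Big]\le\frac2{g\gamma_i}\int_0^\infty\frac{z^{3/2}}{e^z-1}dz.$$

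These integrals equal $2\Gamma(1/2)<4$ and $\Gamma(5/2)\zeta(5/2)<2$.

For (d), $|b_i|$ is either $\gamma_i^2\le L/s$ or $\gamma_i^2/(e^{\gamma_i^2s}-1)\le1/s$. The second bound follows from $\sqrt s\le\sqrt L/\gamma_i$. □

### C. Two-Thirds Regret

Define

$$L=2\log n,\qquad\varepsilon=\frac1{N^2L^4},\qquad\eta=\frac{\sqrt{m/h}}T,\qquad\kappa=16L^{5/2}g\sqrt{N/h},$$

$$W_1(s)=1-\frac g{\sqrt s},\qquad W_2(s)=\log\frac{\min\{s,L\}}{g^2}.$$

Note that $W_1'=\pi$. Let $\mathcal X=\{x\in[0,1]^N:\sum_ix_i=h\}$, and let $d_\Psi$ be the Bregman divergence of $\Psi(x)=-4\sum_i\sqrt{x_i(1-x_i)}$.

> **Algorithm 1: Trace-and-Replace**
>
> **Input:** $n,N,h,K$. Stop after $n$ rounds.
>
> 1. For each machine $i$ and arm $k$, select $i$ alone with command $k$ for $\lceil2L/\varepsilon^2\rceil$ rounds.
> 2. Let $a_i$ be the arm with the largest empirical mean on machine $i$. Let $\hat\mu$ be the largest of all $NK$ empirical means plus $\varepsilon/2$, truncated at $1$. Set $x_i=h/N$ for all $i$.
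>
> **In each remaining round:**
>
> 3. Draw a team $\mathcal A$ of $h$ machines with $\mathbb P(i\in\mathcal A)=x_i$.
> 4. Set $\gamma_i=1+\frac{\sqrt{Nh}}m\cdot\frac{1-x_i}{\sqrt{x_i}}$ and draw $(s,\mathcal S)$ by thinning $\mathcal A$.
> 5. Select $\mathcal S$, send command $a_i$ to each $i\in\mathcal S$, and observe $Y$.
> 6. Set $Z=Y-\hat\mu|\mathcal S|$, $\ U=Z^2-Z-\hat\mu(1-\hat\mu)|\mathcal S|$, and $G=-W_1(s)Z+\kappa W_2(s)U$.
> 7. For $i\in\mathcal A$, set $\ell_i=1(\gamma_i^2s\le L)\,b_iG/\pi(s)$ and $\hat\ell_i=\ell_i/x_i$. For $i\notin\mathcal A$, set $\hat\ell_i=0$.
> 8. Replace $x$ by the minimizer over $y\in\mathcal X$ of $\eta\langle\hat\ell,y\rangle+d_\Psi(y,x)$.

**Outline of Algorithm 1:** The coordinate $x_i$ measures the agent's trust in machine $i$, and less trusted machines are examined at higher rates. The first term of $G$ divides the team's shortfall among its members in such a way that no damage is assigned to an honest machine. The coalition could drown these estimates by making its output fluctuate, raising the variance of $Y$ from order $h$ to order $h+\min\{h,m\}^2$. The second term of $G$ assigns such fluctuations to the coalition as well, and $\kappa$ is chosen so that this charge cancels their effect.

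Step 3 is possible because $\mathcal X$ is the convex hull of the indicators of teams. The iterates stay in $(0,1)^N$ because the gradient of $\Psi$ diverges at the boundary.

In Lemmas 4–7 we assume

$$n\ge2^{18}N^4L^{11},\qquad\mu\le\hat\mu\le\mu+\varepsilon,\qquad a_i=0\ \text{ for all }i\in\mathcal H.\tag{4}$$

Expectations within a round are conditional on the past. The first condition in (4) implies

$$N^{4/3}n^{-1/3}\le\frac1{64L^{11/3}},\qquad n^{-1/2}\le g\le(N/n)^{1/3}\le1.\tag{5}$$

Hence $0\le W_1\le1$, $0\le W_2\le\log(Ln)\le L$, and $\kappa Lh\le1/2$. Since $|Z|\le h$, we have $|U|\le h(2|Z|+1)$, and therefore

$$|G|\le2|Z|+1\le3h.\tag{6}$$

Let $Z^\circ$ and $U^\circ$ denote $Z$ and $U$ with $\hat\mu$ replaced by $\mu$. Then

$$|Z-Z^\circ|\le\varepsilon h\le1,\qquad|U-U^\circ|\le4\varepsilon h^2.\tag{7}$$

**Lemma 4.** *In each round there are nonnegative functions $D(\mathcal S)$ and $u(\mathcal S)$, which depend only on $\mathcal S\cap\mathcal C$ and vanish when it is empty, such that*

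$$\mathbb E[Z^\circ\mid\mathcal A,s,\mathcal S]=-D(\mathcal S),\qquad\mathbb E[U^\circ\mid\mathcal A,s,\mathcal S]=u(\mathcal S).$$

*Moreover, $\mathbb E[G^2\mid\mathcal A,s,\mathcal S]\le20h+8u(\mathcal S)$.*

*Proof.* Split $Z^\circ=Z_{\mathcal H}+Z_{\mathcal C}$ into the contributions of the honest and corrupted machines. Given $(\mathcal A,s,\mathcal S)$, the two terms are independent. The first has mean zero and variance $\sigma^2|\mathcal S\cap\mathcal H|$. The law of the second depends only on $\mathcal S\cap\mathcal C$. Thus

$$D=-\mathbb E[Z_{\mathcal C}\mid\mathcal S],\qquad u=\mathbb E[Z_{\mathcal C}^2-Z_{\mathcal C}\mid\mathcal S]-\sigma^2|\mathcal S\cap\mathcal C|.$$

Condition further on the arms that the coalition pulls. Let their means be $\nu_i\le\mu$, and put $d=\sum_i(\mu-\nu_i)\ge0$. The two expressions become $d$ and

$$d^2+d+\sum_i\big(\nu_i(1-\nu_i)-\mu(1-\mu)\big)\ge d^2,$$

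because $z\mapsto z(1-z)$ is 1-Lipschitz on $[0,1]$. Hence $D,u\ge0$.

Finally, the conditional mean of $(Z^\circ)^2$ is $u+\sigma^2|\mathcal S|-D\le u+h/4$, and (6) and (7) give $G^2\le8(Z^\circ)^2+18$. □

We measure the noise injected into a team by

$$J(\mathcal A)\triangleq\int_{g^2}^L\mathbb E[u(\mathcal S)\mid\mathcal A,s]\,\frac{ds}s\ \ge0.$$

**Lemma 5.** *For every team $\mathcal A$,*

$$\sum_{i\in\mathcal A}\mathbb E[\ell_i\mid\mathcal A]\ge-\mathbb E[Z\mid\mathcal A]+\kappa J(\mathcal A)-134gh,$$

*and every honest $i\in\mathcal A$ satisfies $\mathbb E[\ell_i\mid\mathcal A]\le\hat\mu-\mu+134g$.*

*Proof.* Consider the ideal loss $\ell_i^\circ=b_i\big(-W_1(s)Z+\kappa W_2(s)U^\circ\big)/\pi(s)$. By Lemma 4, the conditional means of $-Z$ and $U^\circ$ are $(\hat\mu-\mu)|\mathcal S|+D(\mathcal S)$ and $u(\mathcal S)$. Applying Lemma 3(a) to these two functions gives

$$\sum_{i\in\mathcal A}\mathbb E[\ell_i^\circ\mid\mathcal A]=-\mathbb E[Z\mid\mathcal A]+\kappa J(\mathcal A).$$

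Adding an honest machine increases the first function by $\hat\mu-\mu$ and leaves the second unchanged. By Lemma 3(b), $\mathbb E[\ell_i^\circ\mid\mathcal A]\le\hat\mu-\mu$ for honest $i$.

It remains to compare $\ell_i$ with $\ell_i^\circ$. By Lemma 3(c) and (6), removing the indicator in step 7 changes the mean by at most $6he^{-L}\le6g$. By (7), replacing $U$ with $U^\circ$ then changes it by at most $2\kappa L\cdot4\varepsilon h^2\le128g$. □

**Lemma 6.** *For every $i\in\mathcal A$,*

$$|\ell_i|\le\frac{6hL^{3/2}}{g\gamma_i},\qquad\mathbb E[\ell_i^2\mid\mathcal A]\le\frac{80h+16L^{5/2}J(\mathcal A)}{g\gamma_i}.$$

*Proof.* The first bound follows from Lemma 3(d) and (6). For the second, replace $G^2$ by $20h+8u(\mathcal S)$, using Lemma 4. The term $20h$ contributes at most $80h/(g\gamma_i)$ by Lemma 3(c). The other term contributes

$$8\int_{g^2}^\infty1(\gamma_i^2s\le L)\,\mathbb E\Big[\frac{b_i^2}{\pi(s)}\,u(\mathcal S)\,\Big|\,\mathcal A,s\Big]ds.$$

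Where the indicator is one, $s\le L$ and $b_i^2/\pi(s)\le2L^{5/2}/(g\gamma_is)$ by Lemma 3(d). Since $u\ge0$, this term is at most $16L^{5/2}J(\mathcal A)/(g\gamma_i)$. □

**Lemma 7.** *Summing over the rounds that execute steps 3–8,*

$$\sum_t\mathbb E\langle\hat\ell_t,x_t-1_{\mathcal H}\rangle\le84hT+\kappa\sum_t\mathbb E[J(\mathcal A_t)].$$

*Proof.* We start in one dimension. The function $\varphi(y)=-4\sqrt{y(1-y)}$ has $\varphi''(y)=(y(1-y))^{-3/2}$. Fix $x\in(0,1)$ and let $v=x(1-x)$. We claim that

$$\sup_{y\in[0,1]}\big[a(x-y)-d_\varphi(y,x)\big]\le a^2v^{3/2}\qquad\text{if }|a|\sqrt v\le1/4.\tag{8}$$

On the interval $|y-x|\le v/2$ we have $y(1-y)\le3v/2$, so $\varphi''\ge v^{-3/2}/2$. At its endpoints, $|\varphi'(y)-\varphi'(x)|\ge v^{-1/2}/4\ge|a|$. The concave function in (8) is therefore maximized on this interval. There $d_\varphi(y,x)\ge(y-x)^2v^{-3/2}/4$, which gives (8).

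We next check the condition in (8) for $a=\eta\hat\ell_i$. By (3), $\eta/g=gN/(h^{1/2}m^{3/2})$. Treating $x_i\ge1/2$ and $x_i<1/2$ separately shows that $\sqrt{(1-x_i)/x_i}\le\sqrt{2m}\,\gamma_i$. Lemma 6 and (5) then yield

$$\eta|\hat\ell_i|\sqrt{x_i(1-x_i)}\le6\sqrt2L^{3/2}\,\frac{gN\sqrt h}m\le6\sqrt2L^{3/2}N^{4/3}n^{-1/3}\le\frac14.$$

The optimality condition in step 8 gives the usual inequality

$$\eta\langle\hat\ell_t,x_t-1_{\mathcal H}\rangle\le d_\Psi(1_{\mathcal H},x_t)-d_\Psi(1_{\mathcal H},x_{t+1})+\eta\langle\hat\ell_t,x_t-x_{t+1}\rangle-d_\Psi(x_{t+1},x_t).$$

The initial divergence is $4\sqrt{hm}=4\eta hT$. Summing and applying (8) to each coordinate,

$$\sum_t\langle\hat\ell_t,x_t-1_{\mathcal H}\rangle\le4hT+\sum_tV_t,\qquad V\triangleq\eta\sum_{i\in\mathcal A}\ell_i^2\,\frac{(1-x_i)^{3/2}}{\sqrt{x_i}}.$$

Step 4 ensures that $(1-x_i)/\sqrt{x_i}\le\gamma_im/\sqrt{Nh}$. With Lemma 6, this gives

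$$\mathbb E[V\mid\mathcal A]\le\frac gh\sqrt{\frac Nm}\,\big(80h+16L^{5/2}J(\mathcal A)\big)\sum_{i\in\mathcal A}\sqrt{1-x_i}.$$

The last sum never exceeds $\sqrt{hm}$, by the Cauchy–Schwarz inequality. Its mean is $\sum_ix_i\sqrt{1-x_i}\le h\sqrt{m/N}$, by concavity of $z\sqrt{1-z}$. Using the first bound for the term with $J$ and the second for the other term, we obtain $\mathbb E[V]\le80gh+\kappa\mathbb E[J(\mathcal A)]$. Since $gn=T$, the lemma follows. □

**Theorem 8.** *For all $n\ge2$ and $1\le h<N$, the regret of Algorithm 1 is at most*

$$356\,h\,(m^2n^2/N)^{1/3}+C\,N^6(\log n)^{11},$$

*where $C$ depends only on $K$ and $\Delta$.*

*Proof.* If $n<2^{18}N^4L^{11}$, the trivial bound $nh$ suffices. It also suffices if $\varepsilon\ge\Delta$, since $n$ is then bounded in terms of $\Delta$. Assume that neither holds.

Step 1 costs at most $hNK\lceil2L/\varepsilon^2\rceil=O(N^6L^9)$. Every reward has conditional mean at most $\mu$. By the Azuma–Hoeffding inequality, outside an event of probability $2NK/n^2$, all empirical means are at most $\mu+\varepsilon/2$ and those of honest machines are accurate to within $\varepsilon/2$. Then (4) holds. The exceptional event contributes at most $2K$ to the regret.

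Now condition on a history of step 1 that satisfies (4). In each later round, Lemma 3(c) and the concavity of $\sqrt z(1-z)$ give

$$\mathbb E[h-|\mathcal S|]\le2g\sum_ix_i\gamma_i=2g\Big(h+\frac{\sqrt{Nh}}m\sum_i\sqrt{x_i}(1-x_i)\Big)\le4gh.$$

Since $Y=Z+\hat\mu|\mathcal S|$, the regret of the round satisfies

$$h\mu-\mathbb E[Y]\le-\mathbb E[Z]-h(\hat\mu-\mu)+4gh.$$

We have $\langle\hat\ell,x\rangle=\sum_{i\in\mathcal A}\ell_i$ and $\mathbb E[\hat\ell_i]=\mathbb E[\ell_i\mid i\in\mathcal A]$. Lemma 5 therefore gives

$$h\mu-\mathbb E[Y]\le\mathbb E\langle\hat\ell,x-1_{\mathcal H}\rangle-\kappa\mathbb E[J(\mathcal A)]+272gh.$$

Sum over the rounds and apply Lemma 7. The terms involving $J$ cancel, leaving at most $356hT$. □

## IV. Regret Lower Bounds

The attacks in this section are memoryless and do not change with time. They alter only command $0$, so we now let $\mathcal S_t$ denote the set of machines that receive this command. We reveal the rewards of all other commands to the agent. Their laws do not depend on the attack, so they contribute nothing to the divergences below.

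An attack is specified by a *damage function* $D(\mathcal S)\in[0,\Delta/2]$ that vanishes when $\mathcal S$ contains no corrupted machine. One corrupted member of $\mathcal S$ pulls arm $1$ with probability $D(\mathcal S)/\Delta$, and all other machines obey. Given the agent's action, the expected regret of round $t$ is at least

$$r_t\triangleq\Delta(h-|\mathcal S_t|)+D(\mathcal S_t)\ \ge0.\tag{9}$$

For $|\mathcal S|=k\ge1$, the total reward of $\mathcal S$ has the law $P_{k,D}$ of a sum of $k$ independent Bernoulli variables, one of mean $\mu-D$ and the others of mean $\mu$.

**Lemma 9.** *For $D,D'\in[0,\Delta/2]$, we have $\mathrm{KL}(P_{k,D}\|P_{k,D'})\le2(D-D')^2/(k\sigma^2)$.*

*Proof.* The likelihood ratio of $\mathrm{Ber}(\mu-D)$ to $\mathrm{Ber}(\mu)$ is $1-D(X-\mu)/\sigma^2$. Conditioning on the sum $y$ gives

$$\frac{P_{k,D}(y)}{P_{k,0}(y)}=1-\frac{D(y-k\mu)}{k\sigma^2}\ge1-\frac D\mu\ge\frac12.$$

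Under $P_{k,0}$ the sum has variance $k\sigma^2$. The $\chi^2$-divergence, which dominates the relative entropy, is therefore at most $2(D-D')^2/(k\sigma^2)$. □

In the first attack, the damage grows slowly with the number of selected saboteurs and then stays constant. A typical full team lies in the constant region, so exchanging a few of its members reveals nothing. The agent must shrink the team and give up reward in order to learn.

**Theorem 10.** *If $N^4\le n\le\exp(10^{-5}hm/N)$, then*

$$R_n^*\ge\frac{\sigma\Delta}{2200}\,h\,(m^2n^2/N)^{1/3}.$$

*Proof.* Fix a policy $\psi$. Since $n\ge N^4$, we have $g\le1/N$ and $1\le T\le n/2$. Let

$$p=\frac m{N+h},\qquad\rho=hp,\qquad\delta=\frac{\sigma\Delta}{200}\sqrt{\frac NT},\qquad\beta=\frac1{200}.$$

Then $hm/(2N)\le\rho\le hm/N$, so $\log(n+1)\le\rho/20000$. By (3),

$$\frac{\sigma\Delta}{400}\,hg\le\delta\rho\le\frac{\sigma\Delta}{200}\,hg\le\Delta.\tag{10}$$

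*The attack.* Put each machine in a set $\mathcal B$ independently with probability $p$, and use

$$D(\mathcal S)=\delta\min\{|\mathcal S\cap\mathcal B|,\ \rho/2\}.$$

If $|\mathcal B|\le m$, this is an admissible attack by any coalition that contains $\mathcal B$. The size of $\mathcal B$ has mean $m-\rho$ and variance $Np(1-p)\le2\rho$, so $\mathbb P(|\mathcal B|>m)\le2/\rho$.

*An auxiliary experiment.* Call a set *large* if it has more than $3h/4$ elements, and *small* otherwise. Call a large set *clean* if it contains fewer than $\rho/2$ members of $\mathcal B$. In the auxiliary experiment, small sets suffer the damage $D$ and all large sets suffer the damage $\delta\rho/2$. The experiment halts if the agent chooses a small set for the $(\lfloor T\rfloor+1)$th time, before the reward is revealed. The real and auxiliary experiments can be coupled to agree until they halt or a clean set is chosen. We show that the latter is unlikely.

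Let $P_{\mathcal B}$ be the law of the auxiliary transcript given $\mathcal B$. Let $e_i$ be the sum of $1/|\mathcal S_t|$ over the completed rounds in which $\mathcal S_t$ is small and contains $i$. Then $\sum_ie_i\le T$. Changing the membership of $i$ in $\mathcal B$ affects only these rounds, and changes their damage by at most $\delta$. Lemma 9, the chain rule and Pinsker's inequality give

$$\tau_i\triangleq\mathrm{TV}\big(P_{\mathcal B\setminus\{i\}},P_{\mathcal B\cup\{i\}}\big)\le\frac\delta\sigma\sqrt{\mathbb E[e_i\mid\mathcal B]}.$$

By Jensen's inequality,

$$\frac1N\sum_i\mathbb E[\tau_i]\le\frac\delta\sigma\sqrt{\frac TN}\le\beta.\tag{11}$$

*Controlling all large sets at once.* Let $\mathcal L$ consist of the empty set and the large sets in the auxiliary transcript. Define

$$\phi(\mathcal S)=p|\mathcal S|-|\mathcal S\cap\mathcal B|,\qquad\phi^*=\max_{\mathcal S\in\mathcal L}\phi(\mathcal S)\ge0.$$

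Draw $\hat{\mathcal S}\in\mathcal L$ with probability proportional to $e^{\beta\phi(\mathcal S)}$. The entropy of this distribution is at most $\log(n+1)$, so

$$\mathbb E[\phi^*]\le\mathbb E[\phi(\hat{\mathcal S})]+\frac{\log(n+1)}\beta\le\mathbb E[\phi(\hat{\mathcal S})]+\frac\rho{100}.$$

For a fixed transcript, adding $i$ to $\mathcal B$ multiplies every weight by $1$ or $e^{-\beta}$. It therefore moves the law of $\hat{\mathcal S}$ by at most $\beta$ in total variation. Writing $q_i(\mathcal B)=\mathbb P(i\in\hat{\mathcal S}\mid\mathcal B)$, we obtain

$$q_i(\mathcal B\setminus\{i\})-q_i(\mathcal B\cup\{i\})\le\tau_i+\beta.$$

Memberships in $\mathcal B$ are independent, so (11) yields

$$\mathbb E[\phi(\hat{\mathcal S})]=p(1-p)\sum_i\mathbb E\big[q_i(\mathcal B\setminus\{i\})-q_i(\mathcal B\cup\{i\})\big]\le2\beta Np(1-p)\le\frac\rho{50}.$$

Hence $\mathbb E[\phi^*]\le0.03\rho$. A clean set has $\phi>3\rho/4-\rho/2=\rho/4$. By Markov's inequality, one is chosen with probability at most $0.12$.

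*The regret.* With probability at least $0.88-2/\rho\ge3/4$, the attack is admissible and no clean set is chosen before the experiment halts or ends. On this event, either more than $T$ rounds use small sets, or at least $n-T\ge n/2$ rounds suffer the damage $\delta\rho/2$. By (9) and (10),

$$R_n(\psi)\ge\mathbb E\Big[1(|\mathcal B|\le m)\sum_tr_t\Big]\ge\frac34\min\Big\{\frac{\Delta hT}4,\frac{n\delta\rho}4\Big\}\ge\frac{\sigma\Delta\,hT}{2200}.\qquad\square$$

The second attack does the same damage whenever any corrupted machine is selected. It gives up a polynomial factor in $N$, but it applies at every horizon.

**Theorem 11.** *For all $n\ge2$ and $1\le h<N$,*

$$R_n^*\ge\frac{\sigma\Delta}{210}\min\{n^{2/3},\sqrt{nM}\}.$$

*If the coalition sees the signals of all machines, the bound holds with $n$ in place of $n^{2/3}$.*

*Proof.* Let $\delta=\sigma\Delta/\big(6\sqrt{n^{2/3}+n/M}\big)$. Under $P_{\mathcal H}$, the damage is $\delta\,1(\mathcal S\not\subset\mathcal H)$. Under the reference law $Q$, every nonempty set suffers the damage $\delta$. Halt both experiments, before the reward is revealed, as soon as more than $n^{2/3}$ sets of size less than $h$ have been chosen.

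Let $n_{\mathcal H}$ count the rounds with $\mathcal S_t=\mathcal H$. Some $\mathcal H$ satisfies $\mathbb E_Q[n_{\mathcal H}]\le n/M\le n/2$, and then $Q(n_{\mathcal H}\le3n/4)\ge1/3$. The two experiments differ only in rounds with $\mathcal S_t\subset\mathcal H$. By Lemma 9 and Pinsker's inequality,

$$\mathrm{TV}(Q,P_{\mathcal H})\le\frac\delta\sigma\sqrt{n^{2/3}+n/M}\le\frac16.$$

Thus $P_{\mathcal H}(n_{\mathcal H}\le3n/4)\ge1/6$. On this event, either the experiment halts and $\sum_tr_t\ge\Delta n^{2/3}$, or at least $n/4$ rounds have $\mathcal S_t\ne\mathcal H$ and hence $r_t\ge\delta$. The regret is at least $\frac16\min\{\Delta n^{2/3},\delta n/4\}$, which proves the first claim.

A coalition that sees all signals can use the damage $\delta\,1(|\mathcal S|=h,\ \mathcal S\ne\mathcal H)$, now with $\delta=\frac{\sigma\Delta}6\min\{1,\sqrt{M/n}\}$. Take $\delta\,1(|\mathcal S|=h)$ as the reference damage, and do not halt. The experiments differ only when $\mathcal S_t=\mathcal H$, so the same argument gives regret at least $\delta n/24$. □

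**Corollary 12.** *Fix $K$ and the means as in Section II.*

*(a) If $N^9\le n\le\exp(10^{-5}hm/N)$, then $R_n^*=\Theta\big(h(m^2n^2/N)^{1/3}\big)$.*

*(b) For all $n\ge2$ and $1\le h<N$, the ratio of $R_n^*$ to $\min\{n^{2/3},\sqrt{nM}\}$ lies between $\Omega(1)$ and $O(N^6)$.*

*(c) If the coalition sees the signals of all machines, the ratio of $R_n^*$ to $\min\{n,\sqrt{nM}\}$ lies between $\Omega(1)$ and $O(h)$.*

*Proof.* Since $hm\ge N/2$, we have $hT\ge(N/4)^{1/3}n^{2/3}$. For $n\ge N^9$,

$$N^6(\log n)^{11}\le N^{1/3}n^{17/27}(\log n)^{11}=O(hT),$$

so (a) follows from Theorems 8 and 10. Part (b) follows from Theorem 8, Proposition 1(a) and Theorem 11. Part (c) follows from Proposition 1(a), Theorem 11 and the bound $R_n^*\le nh$. □
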